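# Regrouping the Population and the Price of Imitating a Power Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The axioms of cardinal welfare leave two choices to the social planner: the exponent $p$ of a power mean, and the groups to which it is applied. We ask how far the second choice can undo the first. If $g$ groups are split and merged into new groups, how closely can the $q$-power-mean of the new groups track the $p$-power-mean of the old ones? For equal weights, we determine the best multiplicative distortion up to constant factors, for all real $p$ and $q$. The answer is arithmetic when $q<p<0$. There the distortion is $\Theta(g^{\theta(1-\theta)/|q|})$, where $\theta$ is the *fractional part* of $q/p$. In this regime we also find the trade-off between distortion and the number of new groups, up to logarithmic factors, and show that about $g^{q/p}$ groups are needed. Finally, we identify every case in which imitation is exact. If $q<p<0$ and $q/p$ is not an integer, this happens precisely when $p\ge-1$ and $q/p\ge g-1$.

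## 1 INTRODUCTION

Welfare-centric fair learning scores a model by aggregating its expected utility or loss over groups. Cousins [2023] derives the weighted power means from a short list of axioms, and adds optional axioms that restrict the exponent. For example, his *finite ceiling* axiom holds exactly when $p<0$. It says that welfare stays bounded as one group's utility grows without limit. In this theory, the exponent carries the planner's values, and the groups are given.

The same framework also supplies the means to redraw the groups. Its *weighted decomposability* axiom makes splitting a group harmless. Its utilities are expectations, so merging pieces of different groups averages their utilities. A planner who is required to use the exponent $q$, but prefers $p$, could therefore split and merge until the two objectives nearly agree. We ask how well this can be done, when the new groups are fixed before any utilities are seen.

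Merging hides inequality, so one might expect to reach every exponent between $q$ and the utilitarian value $1$. Classical identities for Dirichlet and stable laws do reach some of them. Section 3 determines all that can be reached exactly, for each number of groups.

Section 4 contains the main result, thm. 4.3, which shows that the remaining exponents cannot even be approximated well. The harmonic mean ($q=-1$) imitates $p=-\frac12$ and $p=-\frac13$ perfectly. Yet every attempt to imitate $p=-\frac25$, which lies between them, loses a factor of order $g^{1/4}$. Among welfare targets between $q$ and $1$, this obstruction occurs only under the finite ceiling axiom.

Complete proofs appear in appx. A. We make three contributions.

1) Theorem 4.3 gives the optimal distortion up to constants, in terms of both the group count and the largest permitted ratio between utilities.

2) Theorem 4.4 gives the optimal distortion for $q<p<0$ under a budget on the number of new groups, up to logarithmic factors.

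3) Theorem 3.4 characterizes exact imitation for each fixed $g$. It includes a family of regroupings outside the classical parameter range.

## 2 RELATED WORK

Cousins [2021, 2023] develops the axioms and the fair-PAC learning model that we use, with the groups held fixed. Kearns et al. [2018] show that parity constraints can hold on given groups while failing on their subgroups. Our concern is whether redrawing the groups can turn one cardinal objective into another.

The exact identities in lemma 3.3 are known. The Dirichlet identity appears in Carlson [1977] and underlies the work of Cifarelli and Regazzini [1990]. Its extension to the two-parameter Ewens–Pitman family is treated by James et al. [2008], Pitman [2018], and Dolera and Favaro [2026]. The use of stable laws to embed one $L^p$ space in another goes back to Bretagnolle et al. [1966]. For $q<p<0$, applying the nearest such identity gives distortion $g^{\min(\theta,1-\theta)/|q|}$. We improve the exponent and prove the improvement optimal. We know of no earlier distortion lower bound in this regime.

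For exponents above $1$, the question belongs to the local theory of Banach spaces. Rosenthal [1970] and Johnson et al. [1979] describe symmetric sequences in $L^q$ by the maximum of two norms, and Figiel et al. [1988] find the distortion of $\ell_p^g$ in $L^q$ for $2<p<q$. The malfare case of thm. 4.3 is the analogue of that result on the positive cone, and we claim no new method there. The idea of blending two neighbouring norms also comes from that literature.

Parameter sets made of finitely many points and a half-line are familiar from Gindikin [1975]. Scott and Sokal [2014] find such sets for complete monotonicity of inverse powers of polynomials, and we borrow the use of Gaussian integrals from this tradition. Ressel [2012] meets the critical value $g-1$ when asking which power means are multivariate distribution functions. That question involves one derivative per variable, as does one of our two necessary conditions. Exact regrouping constrains derivatives of all orders, which produces the further threshold at $p=-1$.

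## 3 ON REGROUPING POWER MEANS

Fix $2\le g<\infty$ groups with positive weights $w$ summing to $1$, and let $w_{\min}$ be the smallest weight. A *sentiment vector* $u\in(0,\infty)^g$ lists the groups' expected utilities or losses. The power mean is
$$\mathrm M_p(u;w)\doteq\Big(\sum_{i=1}^g w_iu_i^p\Big)^{1/p},$$
read as the weighted geometric mean when $p=0$. It measures welfare for $p\le1$ and malfare for $p\ge1$.

### 3.1 Splitting and Merging

We describe a new group by its *composition* $x$, where $x_i$ is the share of its members drawn from old group $i$. Its sentiment is then $x\cdot u$.

**Definition 3.1** (Regrouping). A *regrouping* of $w$ is a probability measure $\nu$ on the closed probability simplex in $\mathbb R^g$ such that $\int x\,d\nu=w$. The *regrouped $q$-mean* is
$$\mathrm M_q^\nu(u)\doteq\Big(\int(x\cdot u)^q\,d\nu(x)\Big)^{1/q},\qquad \mathrm M_0^\nu(u)\doteq\exp\int\ln(x\cdot u)\,d\nu(x).$$
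We call $\nu$ *exact* for $(p,q)$ if $\mathrm M_q^\nu(u)=\mathrm M_p(u;w)$ for all $u$.

The condition $\int x\,d\nu=w$ says that the new groups partition the same population, with nobody dropped or counted twice.

Allowing a continuum of groups is only a convenience. Classify compositions by their supports and by the values $\lfloor\log_{1+\varepsilon}x_i\rfloor$, and merge each class into one group. This leaves countably many groups, and changes $\mathrm M_q^\nu$ by a factor of at most $1+\varepsilon$.

**Lemma 3.2** (Drift toward Utilitarianism). For every regrouping $\nu$ and every $u$, the value $\mathrm M_q^\nu(u)$ lies between $\mathrm M_q(u;w)$ and $\mathrm M_1(u;w)$. Keeping the old groups attains the first value, and merging everyone attains the second.

If $p$ is not strictly between $q$ and $1$, one of these two trivial regroupings is therefore closest to $\mathrm M_p$ at every $u$ simultaneously. Only the intermediate exponents need study.

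### 3.2 Exact Imitation

**Lemma 3.3** (Classical Regroupings). For every $g$ and $w$, an exact regrouping exists in each of the following cases.

1) $p=q$ or $p=1$.
2) $0\le p<1$ and $q<p$.
3) $p<0$ and $q/p$ is a positive integer.

In item 3, a new group is formed by drawing $q/p$ old groups at random and mixing them in Dirichlet proportions. This recipe makes no sense for a fractional number of draws. Nevertheless, a substitute sometimes exists.

**Theorem 3.4** (Exact Regrouping Threshold). Fix $g\ge2$ and $w$. An exact regrouping for $(p,q)$ exists if and only if a case of lemma 3.3 applies, or
$$-1\le p<0\quad\text{and}\quad q/p\ge g-1.$$

Thus the harmonic mean is a boundary. A target with $-1\le p<0$ can be imitated exactly by every sufficiently egalitarian $q$. A target with $p<-1$ can be imitated exactly only by the positive integer multiples of $p$, even when there are just two groups.

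## 4 THE PRICE OF IMITATION

When exact imitation fails, we measure the multiplicative error. The *spread* of $u$ is $\max_iu_i/\min_iu_i$.

**Definition 4.1** (Distortion). For $R\in[1,\infty]$, the *distortion* of $\nu$ is
$$\mathrm D(\nu)\doteq\sup_{u,u'}\ \frac{\mathrm M_q^\nu(u)}{\mathrm M_p(u;w)}\cdot\frac{\mathrm M_p(u';w)}{\mathrm M_q^\nu(u')},$$
where $u$ and $u'$ range over vectors of spread at most $R$. Let $\Delta_{p,q}(w,R)$ be the infimum of $\mathrm D(\nu)$ over all regroupings of $w$.

This is exactly the worst-case loss of a learner that optimizes the wrong objective with unlimited data.

**Lemma 4.2** (Distortion and Learning). Suppose each hypothesis in a class has a sentiment vector of spread at most $R$. Then a maximizer of $\mathrm M_q^\nu$ maximizes $\mathrm M_p$ to within a factor $\mathrm D(\nu)$, and the same holds for minimizers. No smaller factor is valid for all classes, even classes of two hypotheses with sentiments in $(0,1]$.

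Lemmata 3.2 and 3.3 leave two regimes open, and our main result settles both. From here on, $c$ and $C$ denote positive constants that depend only on $p$ and $q$ and may change between occurrences.

**Theorem 4.3** (Optimal Distortion). Define
$$\kappa\doteq\begin{cases}\dfrac{\theta(1-\theta)}{|q|},\quad\text{where }\theta=\dfrac qp-\Big\lfloor\dfrac qp\Big\rfloor,&\text{if }q<p<0,\\[3mm]\dfrac{(p-1)(q-p)}{p^2(q-1)}&\text{if }1<p<q,\end{cases}$$
and let $n\doteq\min\{1/w_{\min},\,R^{|p|}\}$.

1) For all $w$ and $R$, we have $\Delta_{p,q}(w,R)\le n^\kappa$.
2) For equal weights and all $R$, we have $\Delta_{p,q}(w,R)\ge c\,n^\kappa$.
3) For all $w$, we have $\Delta_{p,q}(w,\infty)\ge c\,g^\kappa$.

Items 1 and 3 match whenever $w_{\min}=\Omega(1/g)$, which is the *nonnegligibility condition* of Cousins [2023, thm. 4.4]. Item 2 shows that the effect does not rely on unbounded utilities. The lower bounds never use $\int x\,d\nu=w$, so they also bind a planner who may reweight the population.

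The fractional part has a combinatorial source. Make a random $\rho$-fraction of the old groups poor, and the rest very rich. By the finite ceiling, the target $\mathrm M_p^q$ is governed by the poor groups, and it scales as $\rho^{q/p}$. A new group is poor only if all of its constituents are, which has probability $\rho^s$ when it has $s$ constituents. The planner must therefore approximate a fractional power of $\rho$ by a polynomial with nonnegative coefficients.

**Regrouping on a Budget.** For malfare, the regrouping that proves item 1 has only $g+1$ groups. For welfare it has infinitely many, and the next result shows how many are needed.

**Theorem 4.4** (Distortion versus Group Count). Suppose $q<p<0$, $g\ge3$, equal weights, and $R=\infty$. Write $q/p=k+\theta$, with $k$ an integer and $0\le\theta<1$. For $8g\le N\le g^{q/p}$, let $\Delta^N$ be the infimum of $\mathrm D(\nu)$ over regroupings with at most $N$ groups, and set
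$$K_N\doteq\max\Big\{\frac{g^{q/p}}{N},\ \Big(\frac{g^{k+1}}{N}\Big)^{\theta}\Big\}.$$
Then
$$c\,K_N^{1/|q|}\ \le\ \Delta^N\ \le\ C(\ln g)^C\,K_N^{1/|q|}.$$

The first term of $K_N$ dominates for $N\le g^k$, and the second for $N\ge g^k$. At $N=g^{q/p}$ we have $K_N^{1/|q|}=g^\kappa$. Hence $\Omega(g^{q/p})$ groups are necessary to come within a constant factor of the optimal distortion, and $g^{q/p}$ suffice to come within a polylogarithmic factor. Even when $q/p$ is a large integer, so that imitation is exact, any good imitation uses far more groups than there were originally.

## 5 A WORKED EXAMPLE

Suppose the planner must use the harmonic mean $q=-1$, with equal weights and unrestricted spread. Our results give the following values.

| Target $p$ | $q/p$ | Exact imitation | Distortion with the old groups | Optimal distortion |
|---|---|---|---|---|
| $-2/3$ | $3/2$ | only for $g=2$ | $g^{1/2}$ | $\Theta(g^{1/4})$ |
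| $-1/2$ | $2$ | always | $g$ | $1$ |
| $-2/5$ | $5/2$ | only for $g\le3$ | $g^{3/2}$ | $\Theta(g^{1/4})$ |
| $-1/3$ | $3$ | always | $g^2$ | $1$ |
| $0$ (Nash) | n/a | always | $\infty$ | $1$ |

In the first row, $j$ poor groups should contribute $j^{3/2}$ to the reciprocal of welfare, up to scale. Unmixed groups contribute in proportion to $j$, and mixed pairs in proportion to $j^2$. The best compromise is about $j+j^2/\sqrt g$. It has the right order at $j=1$ and $j=g$, and is too small by a factor of order $g^{1/4}$ at $j=\sqrt g$.

The pattern in the table continues. As $p$ rises to $0$, the exponent $\kappa$ oscillates between $0$ and $\frac14$ infinitely often.

## 6 CONCLUSION

An exponent fixes a fairness concept only once the groups are fixed, and the extent of this ambiguity depends on the axioms. A welfare function without a finite ceiling can be reproduced exactly by any more egalitarian power mean. For a welfare function with a finite ceiling, bounded distortion over all group counts requires one exponent to be an integer multiple of the other. Otherwise the cost is a power of $g$, which we have determined.

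Some finer questions remain open. We have not found the optimal distortion for each highly unequal weight vector, removed the logarithmic gap in thm. 4.4, or determined the group budget when $0\le p<1$.

## A Proof Compendium

Appendix A.1 proves the results of section 3, and appx. A.2 proves those of section 4. When $p$ and $q$ are nonzero and have the same sign, we write
$$a\doteq|p|,\qquad b\doteq|q|,\qquad\gamma\doteq q/p,\qquad v_i\doteq u_i^{\operatorname{sgn}q}.$$
With this notation, $\mathrm M_p(u;w)^q=(\sum_iw_iv_i^a)^\gamma$.

We use three standard facts.

**(F1)** If $X$ is Dirichlet distributed with parameters $\beta_1,\dots,\beta_r>0$ summing to $b$, then $\mathbb E(X\cdot z)^{-b}=\prod_jz_j^{-\beta_j}$ for every positive vector $z$ [Carlson, 1977].

**(F2)** For $0<s\le1$, there is a positive *$s$-stable* variable $Y$ with $\mathbb Ee^{-tY}=e^{-t^s}$ for all $t\ge0$. It satisfies $\mathbb EY^\beta<\infty$ for every real $\beta<s$.

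**(F3)** For $s\ge1$ and independent nonnegative variables $X_i$, we have [Rosenthal, 1970]
$$\mathbb E\Big(\sum_iX_i\Big)^s\le C_s\Big(\sum_i\mathbb EX_i^s+\Big(\sum_i\mathbb EX_i\Big)^s\Big).$$

### A.1 Properties of Exact Regroupings

We begin by showing that exact representations normalize themselves.

**Lemma A.1** (Normalization).

1) If a probability measure $\nu$ on the simplex satisfies $\mathrm M_q^\nu=\mathrm M_p(\cdot;w)$, then $\nu$ is a regrouping of $w$.
2) Suppose $q\ne0$, and $\mathrm M_p(u;w)^q=\int(y\cdot u)^q\,d\mu(y)$ for all $u$, where $\mu$ is a positive measure on $[0,\infty)^g\setminus\{0\}$. Then an exact regrouping exists.

*Proof.* For item 1, the gradients of the two sides at $u=\mathbf 1$ are $\int x\,d\nu$ and $w$.

For item 2, let $\nu$ be the image of the measure $\|y\|_1^q\,d\mu(y)$ under $y\mapsto y/\|y\|_1$. Then $\int(x\cdot u)^qd\nu=\mathrm M_p(u;w)^q$. Taking $u=\mathbf 1$ shows that $\nu$ has mass $1$, so item 1 applies. ∎

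**Proof of lemma 3.2** (Drift toward Utilitarianism). Suppose $q\le1$. The power-mean inequality under $\nu$ gives $\mathrm M_q^\nu(u)\le\int x\cdot u\,d\nu=w\cdot u$. It also gives $x\cdot u\ge\mathrm M_q(u;x)$ for each $x$. The $q$-mean of $\mathrm M_q(u;x)$ under $\nu$ equals $\mathrm M_q(u;w)$, because $\int x\,d\nu=w$. Hence $\mathrm M_q^\nu(u)\ge\mathrm M_q(u;w)$. For $q\ge1$, the inequalities reverse.

The two values are attained by the measure with mass $w_i$ at the $i$th vertex, and by the point mass at $w$. ∎

**Proof of lemma 3.3** (Classical Regroupings). Item 1 is contained in lemma 3.2.

For item 2 with $p=0$, take $\nu$ to be Dirichlet with parameters $|q|w$, and apply (F1). For $0<p<1$, let $y_i=w_i^{1/p}Y_i$, with the $Y_i$ independent and $p$-stable. Comparing Laplace transforms shows that $y\cdot u$ has the law of $\mathrm M_p(u;w)Y_1$.

If $q\ne0$, then $\mathbb E(y\cdot u)^q=\mathrm M_p(u;w)^q\,\mathbb EY_1^q$. This is finite by (F2), so lemma A.1 applies. If $q=0$, then $\mathbb E|\ln Y_1|<\infty$ by (F2), and $\mathbb E\ln(y\cdot u/\|y\|_1)=\ln\mathrm M_p(u;w)$. The law of $y/\|y\|_1$ is then exact.

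For item 3, let $k=q/p$. Draw indices $i_1,\dots,i_k$ independently from $w$, and independently draw $X$ from the Dirichlet law with $k$ parameters equal to $a$. Let $\nu$ be the law of $\sum_jX_j\mathbb 1_{i_j}$, where $\mathbb 1_i$ is the $i$th basis vector. By (F1),
$$\int(x\cdot u)^{-b}d\nu=\mathbb E\prod_{j=1}^ku_{i_j}^{-a}=\Big(\sum_iw_iu_i^{-a}\Big)^k=\mathrm M_p(u;w)^q.\qquad∎$$

The next identity replaces a fractional number of draws by Gaussian vectors in four dimensions. Write $(\gamma)_r\doteq\gamma(\gamma-1)\cdots(\gamma-r+1)$.

**Lemma A.2** (Gaussian Representation). If $\gamma>g-1$, then for every $u\in(0,\infty)^g$,
$$\Big(\sum_{i=1}^g\frac1{u_i}\Big)^{\gamma}=\sum_{\emptyset\ne I\subseteq[g]}\frac{(\gamma)_{|I|}}{\pi^{2|I|}\,\Gamma(\gamma-|I|+2)}\int_{(\mathbb R^4)^I}\frac{\big|\sum_{i\in I}z_i\big|^{2(\gamma-|I|)}}{\prod_{i\in I}|z_i|^2}\;e^{-\sum_{i\in I}u_i|z_i|^2}\,dz,$$
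and every coefficient is positive.

*Proof.* The coefficients are positive because $\gamma>|I|-1$. For smooth $\phi$, applying the fundamental theorem of calculus in each variable gives
$$\phi\Big(\sum_is_i\Big)=\phi(0)+\sum_{I\ne\emptyset}\int_{\prod_{i\in I}[0,s_i]}\phi^{(|I|)}\Big(\sum_{i\in I}t_i\Big)\,dt.$$
Take $\phi(t)=(t+\varepsilon)^\gamma$, and let $\varepsilon\downarrow0$. Each integrand is nonnegative, and is either uniformly bounded or increases as $\varepsilon$ decreases. We may therefore pass to the limit. Setting $s_i=1/u_i$ and $t_i=1/y_i$ yields
$$\Big(\sum_i\frac1{u_i}\Big)^\gamma=\sum_{I\neq\emptyset}(\gamma)_{|I|}\int_{\prod_{i\in I}[u_i,\infty)}\Big(\sum_{i\in I}\frac1{y_i}\Big)^{\gamma-|I|}\prod_{i\in I}y_i^{-2}\,dy.\tag{1}$$

Let $Z_i$, for $i\in I$, be independent Gaussian vectors in $\mathbb R^4$ with densities $\pi^{-2}y_i^2e^{-y_i|z|^2}$. Variances add, so $|\sum_iZ_i|^2$ is distributed as $\sum_i1/y_i$ times a standard gamma variable of shape $2$. Its moment of order $\beta>-2$ gives
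$$\Big(\sum_{i\in I}\frac1{y_i}\Big)^{\beta}\prod_{i\in I}y_i^{-2}=\frac1{\pi^{2|I|}\Gamma(\beta+2)}\int_{(\mathbb R^4)^I}\Big|\sum_{i\in I}z_i\Big|^{2\beta}e^{-\sum_{i\in I}y_i|z_i|^2}dz.$$
Substitute this into (1) with $\beta=\gamma-|I|$, and integrate over $y$ first, using Tonelli's theorem. ∎

**Proof of thm. 3.4** (Exact Regrouping Threshold).

*Sufficiency.* By lemma 3.3, we may assume that $-1\le p<0$ and that $\gamma>g-1$. Apply lemma A.2 with $u_i^a/w_i$ in place of $u_i$. The left side becomes $\mathrm M_p(u;w)^q$. Since $a\le1$, fact (F2) shows that each factor $\exp(-|z_i|^2u_i^a/w_i)$ is the Laplace transform, in $u_i$, of a probability measure. Hence
$$\mathrm M_p(u;w)^q=\int e^{-y\cdot u}\,d\mu(y)$$
for a positive measure $\mu$ on $[0,\infty)^g\setminus\{0\}$.

The left side is homogeneous of degree $-b$. Uniqueness of Laplace transforms thus gives $\mu(tE)=t^b\mu(E)$ for all $t>0$ and Borel sets $E$. Write $y=tx$, with $x$ in the simplex. In these coordinates, $\mu$ equals $b\,t^{b-1}dt\,d\sigma(x)$, where $\sigma(B)=\mu\{tx:0<t\le1,\ x\in B\}$ is a finite measure. Integrating over $t$ gives
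$$\mathrm M_p(u;w)^q=\Gamma(b+1)\int(x\cdot u)^{-b}d\sigma(x),$$
and lemma A.1 supplies an exact regrouping.

*Necessity.* Suppose $\nu$ is exact and no case of lemma 3.3 applies. Power means of a nonconstant vector increase strictly with the exponent, so lemma 3.2 places $p$ strictly between $q$ and $1$. Two cases remain.

First suppose $1<p<q$. Exactness extends by continuity to nonnegative vectors. For $i\ne j$, evaluating at $u=\mathbb 1_i+t\mathbb 1_j$ gives
$$(w_i+w_jt^p)^\gamma=\int(x_i+tx_j)^q\,d\nu.$$
The right derivatives at $t=0$ are $0$ and $q\int x_i^{q-1}x_j\,d\nu$. Thus $x_ix_j=0$ almost surely for all $i\ne j$, so $\nu$ is supported on the vertices. Then $\mathrm M_q^\nu=\mathrm M_q(\cdot;w)\ne\mathrm M_p(\cdot;w)$, a contradiction.

Now suppose $q<p<0$, with $\gamma$ not an integer. Exactness reads
$$\Big(\sum_iw_iu_i^{-a}\Big)^\gamma=\int(x\cdot u)^{-b}\,d\nu.\tag{2}$$
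If $\gamma<g-1$, then $r\doteq\lfloor\gamma\rfloor+2$ is at most $g$. Apply $(-1)^r\partial_1\cdots\partial_r$ to (2). The right side becomes nonnegative. The left side takes the sign of $(\gamma)_r$, which has exactly one negative factor. This contradiction shows that $\gamma\ge g-1$.

It remains to exclude $a>1$. Choose $s>0$ with $w_1s^{-a}=1-w_1$, and put $u(z)=(se^z,e^{-z},\dots,e^{-z})$. On the strip $|\operatorname{Im}z|<\pi/2$, every coordinate of $u(z)$ has positive real part. Therefore
$$\Phi(z)\doteq\int(x\cdot u(z))^{-b}d\nu$$
is holomorphic on the strip. For real $z$, equation (2) gives $\Phi(z)=(2(1-w_1)\cosh az)^\gamma$. By the identity theorem, $\Phi'/\Phi=\gamma a\tanh az$ as meromorphic functions on the strip.

If $a>1$, the point $z=\mathrm i\pi/(2a)$ lies in the strip, and $\Phi'/\Phi$ has residue $\gamma$ there. But residues of the logarithmic derivative of a holomorphic function are integers. Hence $a\le1$. ∎

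### A.2 Analysis of Distortion

**Proof of lemma 4.2** (Distortion and Learning). By definition 4.1, $\mathrm M_q^\nu(u)\ge\mathrm M_q^\nu(u')$ implies $\mathrm M_p(u';w)\le\mathrm D(\nu)\,\mathrm M_p(u;w)$. This gives both guarantees.

For tightness, let $1\le D<\mathrm D(\nu)$, and choose $u,u'$ for which the product in definition 4.1 exceeds $D$. The product is unchanged if either vector is rescaled. We may thus assume that both lie in $(0,1]^g$ and that $\mathrm M_p(u';w)=D\,\mathrm M_p(u;w)$. It follows that $\mathrm M_q^\nu(u)>\mathrm M_q^\nu(u')$. Given two hypotheses with these sentiments, the maximizer selects $u$ and the minimizer selects $u'$. Each loses a factor $D$. ∎

In the remaining proofs, $A_\rho$ denotes a random subset of $[g]$ that contains each index independently with probability $\rho$. We also write $x(A)\doteq\sum_{i\in A}x_i$.

**Proof of thm. 4.3** (Optimal Distortion). We treat both regimes together. Set
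$$(s_0,s_1)\doteq\begin{cases}(\lfloor\gamma\rfloor,\lfloor\gamma\rfloor+1)&\text{if }q<p<0,\\(1,q)&\text{if }1<p<q,\end{cases}\qquad\theta\doteq\frac{\gamma-s_0}{s_1-s_0}.$$
In both regimes $\gamma>1$, and
$$b\kappa=(1-\theta)(\gamma-s_0)=\theta(s_1-\gamma).$$

*Item 1.* Let $T_s\doteq\mathrm M_{q/s}(u;w)^q=(\sum_iw_iv_i^{b/s})^s$, so that the target is $T_\gamma$. Lemma 3.3 provides regroupings $\nu_0$ and $\nu_1$ with $\int(x\cdot u)^qd\nu_j=T_{s_j}$.

For $u$ of spread at most $R$, we claim that
$$T_{s_1}\le T_\gamma,\qquad T_{s_0}\le n^{\gamma-s_0}T_\gamma,\qquad T_\gamma\le T_{s_0}^{1-\theta}T_{s_1}^{\theta}.\tag{3}$$
The first is the power-mean inequality, and the third is Hölder's inequality. For the second, let $m=\sum_iw_iv_i^a$. Each $v_i^a$ is at most $m/w_{\min}$ and also at most $R^am$, and hence at most $nm$. Therefore
$$\sum_iw_iv_i^{b/s_0}=\sum_iw_i(v_i^a)^{\gamma/s_0}\le(nm)^{\gamma/s_0-1}m.$$
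Raising this to the power $s_0$ proves the claim.

Now define
$$G\doteq(1-\theta)\,n^{s_0-\gamma}\,T_{s_0}+\theta\,T_{s_1}.$$
This is a constant multiple of $(\mathrm M_q^\nu)^q$ for a convex combination $\nu$ of $\nu_0$ and $\nu_1$, which is again a regrouping of $w$. By (3) and the weighted AM–GM inequality,
$$n^{-(1-\theta)(\gamma-s_0)}\,T_\gamma\le G\le T_\gamma.$$
Thus $\mathrm D(\nu)^b\le n^{b\kappa}$.

*Item 2.* We prove the bound for every probability measure $\nu$ on the simplex, whatever its mean. Replacing $R$ by $\min\{R,g^{1/a}\}$ leaves $n$ unchanged and cannot increase distortion. We may therefore assume $n=R^a\le g$.

Let $G(u)=\int(x\cdot u)^qd\nu$, $T(u)=\mathrm M_p(u;w)^q$, and $K=\mathrm D(\nu)^b$. Let $\lambda$ be the supremum of $G/T$ over vectors of spread at most $R$. On these vectors,
$$\lambda T/K\le G\le\lambda T,$$
and $\lambda\ge1$ because $G(\mathbf 1)=T(\mathbf 1)=1$.

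For $A\subseteq[g]$, let $u^A$ be the sentiment vector with $v_i=1$ on $A$ and $v_i=1/R$ elsewhere. Then
$$\Big(\frac{|A|}g\Big)^\gamma\le T(u^A)\le\Big(\frac{|A|}g+\frac1n\Big)^\gamma.$$
Put $f(\rho)\doteq\mathbb E\,G(u^{A_\rho})$. Jensen's inequality gives $\mathbb E|A_\rho|^\gamma\ge(\rho g)^\gamma$. Since $g/n\ge1$, fact (F3) gives $\mathbb E|A_{1/n}|^\gamma\le C(g/n)^\gamma$. Consequently,
$$f(\rho)\ge\lambda\rho^\gamma/K,\qquad f(1/n)\le C\lambda n^{-\gamma}.\tag{4}$$

We next show that, at $\rho=n^{-\theta}\in[1/n,1]$,
$$f(\rho)\le C\big((\rho n)^{s_0}f(1/n)+\rho^{s_1}\big).\tag{5}$$

For welfare, we have
$$(x\cdot u^A)^{-b}=R^{-b}\big(1-(1-1/R)\,x(A)\big)^{-b},$$
which is a convergent power series in $x(A)$ with nonnegative coefficients. Moreover,
$$\mathbb E\,x(A_\rho)^\ell=\sum_{i_1,\dots,i_\ell}x_{i_1}\cdots x_{i_\ell}\,\rho^{|\{i_1,\dots,i_\ell\}|}.$$
Hence $f$ is a polynomial with nonnegative coefficients, and $f(1)=1$. Its terms of degree at most $s_0$ sum to at most $(\rho n)^{s_0}f(1/n)$. All other terms have degree at least $s_0+1=s_1$, so they sum to at most $\rho^{s_1}$. This proves (5).

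For malfare, $\theta=(q/p-1)/(q-1)\le1/p$, so $1/R=n^{-1/p}\le\rho$. Thus $x\cdot u^A\le x(A)+\rho$, and (F3) gives
$$f(\rho)\le C\Big(\rho\int\sum_ix_i^q\,d\nu+\rho^q\Big).$$
In the other direction, $(x\cdot u^A)^q\ge\sum_{i\in A}x_i^q$, so $f(1/n)\ge\frac1n\int\sum_ix_i^q\,d\nu$. Together these prove (5).

Our choice of $\rho$ satisfies $(\rho n)^{s_0}n^{-\gamma}=\rho^{s_1}$. Combining (4), (5), and $\lambda\ge1$ gives $\lambda\rho^\gamma/K\le C\lambda\rho^{s_1}$. Therefore
$$K\ge c\,n^{\theta(s_1-\gamma)}=c\,n^{b\kappa}.$$

*Item 3.* Substitute $u_i=(gw_i)^{-1/p}z_i$. This is a bijection of $(0,\infty)^g$, and it turns $\mathrm M_p(u;w)$ into the equally weighted $p$-mean of $z$. Rescaling compositions as in the proof of lemma A.1 turns $\int(x\cdot u)^qd\nu$ into a constant multiple of $\int(x\cdot z)^qd\nu'$, for a probability measure $\nu'$ on the simplex. With $R=\infty$, distortion is unchanged. The bound of item 2 was proved for every such $\nu'$, so it applies. ∎

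**Proof of thm. 4.4** (Distortion versus Group Count). Here $\gamma=k+\theta$. Let $S\doteq\sum_iv_i^a$, so that $\mathrm M_p^q=(S/g)^\gamma$.

*Lower bound.* Let $\nu$ have at most $N$ groups and finite distortion, and put $K=\mathrm D(\nu)^b$. Some constant multiple $G$ of $(\mathrm M_q^\nu)^q$ satisfies $S^\gamma/K\le G\le S^\gamma$.

Set $u_i=1$ on a set $A$, and let the other coordinates tend to infinity. Only the new groups supported inside $A$ contribute to the limit. Hence
$$|A|^\gamma/K\le\sum_{\emptyset\ne B\subseteq A}m(B)\le|A|^\gamma,$$
where $m(B)\ge0$ is the rescaled mass of the groups with support $B$. At most $N$ of these masses are nonzero, and taking $A=B$ shows that $m(B)\le|B|^\gamma$. Averaging over $A_\rho$ and applying Jensen's inequality gives
$$(\rho g)^\gamma/K\le\sum_Bm(B)\rho^{|B|}.\tag{6}$$

At $\rho=\frac12$, the right side is at most $N\sup_{s\ge1}s^\gamma2^{-s}\le CN$. Thus $K\ge c\,g^\gamma/N$, which settles the case $N\le g^k$.

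If $N\ge g^k$, take $\rho=g^k/(2N)$. Then $\rho\le\frac12$ and $\rho g\ge\frac12$. Sets of size at most $k$ contribute to (6) at most
$$\sum_{s=1}^ks^\gamma(\rho g)^s\le C(\rho g)^k.$$
Larger sets contribute at most
$$N\sup_{s\ge k+1}s^\gamma\rho^s\le CN\rho^{k+1}\le C(\rho g)^k.$$
Hence $K\ge c(\rho g)^\theta\ge c\,(g^{k+1}/N)^\theta$.

*Upper bound.* We build groups with unnormalized masses, and normalize at the end. Let $N'=N/8$, and note that $K_{N'}\le8K_N$.

For each $r\in\{k,k+1\}$, select each tuple in $[g]^r$ independently with probability $d_r\doteq\min\{1,N'/g^r\}$. A selected tuple becomes a group of mass $1$, which takes a share $1/r$ from each of its entries. For each $i$, also add an unmixed group of mass $6\ln g$. Let $H_r(A)$ count the selected tuples in $A^r$, and let $L_i$ be the total mass taken from old group $i$.

A sum $X$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. Each of the events $X>2\mu+t$ and $X<\mu/2-t$ therefore has probability at most $e^{-t}$. Consider the following three properties.

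1) For both values of $r$, and every $A$ of size $j\ge1$,
$$\tfrac12d_rj^r-3j\ln g\le H_r(A)\le2d_rj^r+3j\ln g.$$
2) Every $L_i$ is at most $L\doteq4N'/g+9\ln g$.
3) At most $4N'+3\ln g$ tuples are selected.

The probability that any of them fails is at most $4\sum_{j\ge1}g^{-2j}+g^{-2}+g^{-3}$, which is below $1$ for $g\ge3$. Fix a selection with all three properties.

Add one last group, which takes mass $2L-L_i$ from each old group $i$. Every old group now supplies the same mass $2L$, so normalizing gives a regrouping $\nu$ of the equal weights. Its number of groups is at most $N/2+3\ln g+g+1\le N$.

To bound its distortion, let
$$H(A)\doteq H_k(A)+H_{k+1}(A)+6|A|\ln g.$$
We claim that
$$\frac{|A|^\gamma}{2K_{N'}}\le H(A)\le16\,|A|^\gamma\ln g.\tag{7}$$
Write $j=|A|$. The upper bound follows from property 1, because $d_kj^k\le j^\gamma$ and $d_{k+1}j^{k+1}\le g^\gamma(j/g)^{k+1}\le j^\gamma$.

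For the lower bound, property 1 gives $2H(A)\ge d_kj^k+d_{k+1}j^{k+1}$. If $N'\le g^k$, the first term equals $N'(j/g)^k\ge N'(j/g)^\gamma=j^\gamma/K_{N'}$. Otherwise $d_k=1$, and the sum is at least
$$(j^k)^{1-\theta}(d_{k+1}j^{k+1})^\theta=j^\gamma/K_{N'}.$$
This proves (7).

We now pass from sets to general vectors. Let $G$ be the sum of $\text{mass}\times\text{sentiment}^{-b}$ over all groups except the last. An average of at most $k+1$ utilities is within a factor $k+1$ of their maximum. Thus, for each such group, $\text{sentiment}^{-b}$ lies between $\min v_i^b$ and $(k+1)^b\min v_i^b$, where the minimum runs over its constituents. It follows that $G$ is within a factor $C$ of
$$\int_0^\infty H(\{i:v_i^b>t\})\,dt.$$

Let $z_1\ge\dots\ge z_g$ be the sorted values of $v_i^a$, and let $\omega\doteq\max_jjz_j$. Then $\omega\le S\le\omega(1+\ln g)$, and
$$\omega^\gamma\le\int_0^\infty\big|\{i:v_i^b>t\}\big|^\gamma dt=\sum_{j=1}^g\big(j^\gamma-(j-1)^\gamma\big)z_j^\gamma\le\gamma\,\omega^\gamma(1+\ln g).$$
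Together with (7), these bounds give
$$\frac{c\,S^\gamma}{K_N(\ln g)^\gamma}\le G\le C\,S^\gamma(\ln g)^2.$$

Finally, the last group has mass at most $2Lg\le Cg^\gamma\ln g$, and each of its shares is at least $1/(2g)$. Its sentiment is therefore at least $\frac12\mathrm M_1(u;w)\ge\frac12\mathrm M_p(u;w)$. Including it adds between $0$ and $CS^\gamma\ln g$ to $G$, and the resulting sum is a constant multiple of $(\mathrm M_q^\nu)^q$. We conclude that
$$\mathrm D(\nu)^b\le C\,K_N(\ln g)^{\gamma+2}.\qquad∎$$
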